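\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\asc}{\operatorname{asc}}
\newcommand{\lev}{\operatorname{lev}}

\title{Analysis of the multiplicative Schwarz method for block diagonally
dominant matrices and box decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error of the algebraic multiplicative Schwarz method for row block
diagonally dominant matrices that couple nearest neighbors on a $d$-dimensional
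grid and have a nonsingular comparison matrix. The subdomains form a tensor
product decomposition into boxes, with arbitrary number, overlaps and ordering.
The convergence factor is bounded by a maximum over the cycles of the subdomain
graph, with weights that are computed from scalar continued fractions, one
direction at a time. For block tridiagonal matrices the bound is the exact worst
case, provided that each subdomain has a block of its own. For two subdomains it
strictly improves the bounds of Echeverr\'ia, Liesen and Tich\'y. We then
consider the upwind discretization of a convection-diffusion problem with $d$
outflow layers, split into the $2^d$ regions of a Shishkin mesh, and determine
the convergence factor of every ordering up to a constant that is independent of
the diffusion parameter $\epsilon$ and of the mesh. In two dimensions, with
coarse mesh width $H$, it is of order $\epsilon/(\epsilon+H)$ for 16 of the 24
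orderings, and of order $(\epsilon/(\epsilon+H))^{2/3}$ for the other 8.
\end{abstract}

\section{Introduction}\label{sec:intro}

The multiplicative Schwarz method approximates the solution of a linear
algebraic system
\begin{equation}\label{eq:sys}
\cA x=f
\end{equation}
by visiting a list of possibly overlapping subsets of the unknowns, called
subdomains, and solving the equations of each subdomain exactly while the other
unknowns are held fixed. One pass through the list is called a sweep. It
multiplies the error by an iteration matrix $T$, whose spectral radius $\rho(T)$
is the convergence factor of the method.

Convergence is known for nonsingular $M$-matrices~\cite{BFNS} and for
$H$-matrices~\cite{BPS}. Explicit rates for nonsymmetric matrices require more
structure. Building on a one-dimensional analysis in~\cite{ELST},
Echeverr\'ia, Liesen and Tich\'y~\cite[Theorems~4.3 and~4.4]{ELT} obtained
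error bounds from the norms of the blocks of a block diagonally dominant, block
tridiagonal matrix. They assume two subdomains that share one block, a block
Toeplitz structure on either side of this block, and nonsingular off-diagonal
blocks. For convection-diffusion problems with two boundary layers, where four
subdomains meet at a cross point, they report that the speed of the method
depends on the ordering of the subdomains, and they leave the analysis open.

In this paper the unknowns are grouped into blocks $x_i$ of arbitrary sizes,
indexed by the nodes of a grid
$\cG=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_d\}$, and the block rows of
\eqref{eq:sys} have the form
\begin{equation}\label{eq:rows}
A_ix_i+\sum_{\nu=1}^d\bigl(C_{i,\nu}\,x_{i-\delta_\nu}
+B_{i,\nu}\,x_{i+\delta_\nu}\bigr)=f_i,\qquad i\in\cG .
\end{equation}
Here $\delta_\nu$ is the $\nu$th unit vector, and terms that refer to points
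outside $\cG$ are absent. The case $d=1$ is that of a general block tridiagonal
matrix. We assume row block diagonal dominance and a nonsingular comparison
matrix, and we decompose $\cG$ into a tensor product array of boxes. To each
direction $\nu$ we assign a number $\mu_\nu$, computed from the norms of the
blocks. Our main result, Theorem~\ref{thm:main}, is an error bound for every
sweep, together with the estimate
\begin{equation}\label{eq:introbound}
\rho(T)\le\max_{\Gamma}\Bigl(\prod_{\nu=1}^d\mu_\nu^{\,m_\nu(\Gamma)}
\Bigr)^{1/\asc(\Gamma)} .
\end{equation}
The maximum is over the cycles $\Gamma$ of adjacent boxes, $m_\nu(\Gamma)$ counts
the steps of $\Gamma$ in direction $\nu$, and $\asc(\Gamma)$ counts its steps
to a box that comes later in the ordering. The matrix need not be separable.

For $d=1$, and if each subdomain has a block of its own, \eqref{eq:introbound}
is the best possible bound in terms of the norms of the blocks
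(Theorem~\ref{thm:sharp}). In the setting of~\cite{ELT} we strictly improve the
convergence factors of both theorems quoted above (Corollary~\ref{cor:elt}). For
the Poisson example of~\cite{ELT}, a bound $1-O(h^2)$ is replaced by the exact
value, which is $1-\Theta(h)$. For upwind differences on a Shishkin mesh with $d$
outflow layers and $2^d$ subdomains, we show that \eqref{eq:introbound} is
attained up to a constant factor for every ordering (Theorem~\ref{thm:two}).
This answers the ordering question of~\cite{ELT}, also for variable
coefficients and in any dimension.

Several ingredients have a long history. Replacing blocks by their norms goes
back at least to~\cite{FV,Rob}, and the comparison argument in
Lemma~\ref{lem:comp} is a block version of the one used for
$H$-matrices~\cite{BPS}. Maximum principles and barrier functions were applied
to Schwarz methods by Lions~\cite{Lio} and Mathew~\cite{Mat}, and to the
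parallel method with many subdomains in~\cite{CHS}. The effect of the ordering
on relaxation without overlap was studied by Young~\cite{You} and
Varga~\cite{Var}, and cycle means were related to iteration matrices
in~\cite{EHS}. Among the works that followed~\cite{ELT}, the paper~\cite{MMN}
analyzes a different preconditioner for layer-adapted meshes, with a sharp
theory in one dimension and weaker results in two, and~\cite{GRS} studies the
asymptotic spectral distribution of Schwarz preconditioners for multilevel
matrices. To our knowledge, the bound \eqref{eq:introbound} and the two-sided
estimates for Shishkin meshes are new.

Section~\ref{sec:method} fixes the assumptions and the method. In
Section~\ref{sec:scalar} we bound the iteration by sums of products of functions
of one index. Section~\ref{sec:bounds} contains the main theorem, its sharpness,
and the comparison with~\cite{ELT}. Section~\ref{sec:cd} treats the
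convection-diffusion problem, and Section~\ref{sec:concl} discusses the scope of
the results.

\section{The multiplicative Schwarz method}\label{sec:method}

We fix a vector norm for each block $x_i$, use the induced norms for the blocks
of $\cA$, and put $\|x\|_\infty\equiv\max_i\|x_i\|$. Suppose that the $A_i$ are
nonsingular, and that we have nonnegative numbers $b_\nu(i)$, $c_\nu(i)$,
$\theta_\nu(i)$ with
\begin{gather}
\|A_i^{-1}B_{i,\nu}\|\le b_\nu(i),\qquad
\|A_i^{-1}C_{i,\nu}\|\le c_\nu(i),\label{eq:norms}\\
b_\nu(i)+c_\nu(i)\le\theta_\nu(i),\qquad
\sum_{\nu=1}^d\theta_\nu(i)\le1 .\label{eq:dom}
\end{gather}
Such numbers exist exactly when $\cA$ is row block diagonally dominant in the
sense of~\cite{ELN}. One can always take $\theta_\nu=b_\nu+c_\nu$, and for $d=1$
the best choice is $\theta=1$. The bounds in \eqref{eq:norms} may be positive
for absent blocks. Let $G$ be the scalar matrix, indexed by $\cG$, whose only
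possibly nonzero entries are $G_{i,i+\delta_\nu}=b_\nu(i)$ and
$G_{i,i-\delta_\nu}=c_\nu(i)$. Our last assumption is that
\begin{equation}\label{eq:nonsing}
\text{the comparison matrix }\cM\equiv I-G\text{ is nonsingular.}
\end{equation}
This holds, for example, if $c_1(i)>0$ for all $i$. Indeed, a nonzero null
vector $w$ would violate its equation at a node where $|w|$ is maximal and,
subject to this, $i_1$ is minimal. \emph{We assume
\eqref{eq:norms}--\eqref{eq:nonsing} throughout.}

In direction $\nu$ we cover $\{1,\dots,n_\nu\}$ by $p_\nu\ge2$ intervals of
integers $J_{\nu,s}$. We omit $\nu$ when only one direction is considered, and
write $J_s=[l_s,r_s]$, where
\[
l_1=1,\qquad r_p=n,\qquad l_s<l_{s+1}\le r_s+1\le r_{s+1}\quad(1\le s<p).
\]
The interface indices of $J_s$ are $j_{s,s+1}\equiv r_s+1$ for $s<p$, and
$j_{s,s-1}\equiv l_s-1$ for $s>1$. Thus $j_{st}\in J_t\setminus J_s$. The
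subdomains are the $P\equiv p_1\cdots p_d$ boxes
\[
\Omega_\sigma\equiv J_{1,\sigma_1}\times\dots\times J_{d,\sigma_d},
\qquad 1\le\sigma_\nu\le p_\nu .
\]
If $R_\sigma$ is the restriction to the blocks in $\Omega_\sigma$, then the
local solve on $\Omega_\sigma$ multiplies the error by
\[
Q_\sigma\equiv I-R_\sigma^T(R_\sigma\cA R_\sigma^T)^{-1}R_\sigma\cA .
\]
The inverse exists by Lemma~\ref{lem:comp} below. The vector $Q_\sigma e$ agrees
with $e$ outside $\Omega_\sigma$, and $\cA Q_\sigma e$ vanishes on
$\Omega_\sigma$. Given an ordering $\sigma^1\prec\dots\prec\sigma^P$ of the
boxes, the error after $k$ sweeps is
\[
e^{(k)}=T^ke^{(0)},\qquad T\equiv Q_{\sigma^P}\cdots Q_{\sigma^1}.
\]

A \emph{step} in direction $\nu$ leads from a box $\sigma$ to a box
$\sigma'=\sigma\pm\delta_\nu$. It is an \emph{ascent} if $\sigma\prec\sigma'$. A
\emph{walk} is a finite, possibly empty, sequence of consecutive steps. A
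\emph{cycle} is a nonempty closed walk that repeats no box except its starting
point. In particular, $\sigma\to\sigma'\to\sigma$ is a cycle. For a walk $W$ let
$\asc(W)$ be its number of ascents, $m_\nu(W)$ its number of steps in direction
$\nu$, and $\bm(W)\equiv(m_1(W),\dots,m_d(W))$. A cycle $\Gamma$ with $|\Gamma|$
steps satisfies $1\le\asc(\Gamma)\le|\Gamma|-1$. For
$\gamma\in[0,\infty)^d$ we define
\begin{equation}\label{eq:Psi}
\gamma(W)\equiv\prod_{\nu=1}^d\gamma_\nu^{\,m_\nu(W)},\qquad
\Psi(\gamma)\equiv\max_{\Gamma\text{ a cycle}}\gamma(\Gamma)^{1/\asc(\Gamma)} .
\end{equation}
The cycles with two steps show that $\Psi(\gamma)\ge\max_\nu\gamma_\nu^2$.

\section{Scalar bounds for the iteration matrices}\label{sec:scalar}

We have $G\ge0$ and $\|G\|_\infty\le1$, and $1$ is not an eigenvalue of $G$. By
the Perron--Frobenius theorem, $G$ and all its principal submatrices have
spectral radius less than one. For $S\subseteq\cG$, the identity
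$w_S=(I-G_{SS})^{-1}((\cM w)_S+G_{S,\cG\setminus S}\,w_{\cG\setminus S})$
therefore gives the \emph{maximum principle}:
\begin{equation}\label{eq:mp}
\cM w\ge0\text{ on }S\quad\text{and}\quad w\ge0\text{ on }\cG\setminus S
\qquad\Longrightarrow\qquad w\ge0 .
\end{equation}
Let $\widehat Q_\sigma$ and $\widehat T$ be the matrices $Q_\sigma$ and $T$
formed with $\cM$ in place of $\cA$. For a block vector $e$, let $|e|$ be the
vector of the norms $\|e_i\|$. We call $u$ a \emph{supersolution} if $u\ge0$ and
$\cM u\ge0$. The vector $\one$ of all ones is a supersolution.

\begin{lemma}\label{lem:comp}
All principal block submatrices of $\cA$ are nonsingular. Moreover:
\begin{itemize}
\item[(a)] If $|e|\le u$, then $|Q_\sigma e|\le\widehat Q_\sigma u$.
\item[(b)] If $u$ is a supersolution, then so is $\widehat Q_\sigma u$, and
$\widehat Q_\sigma u\le u$.
\item[(c)] $|e^{(k)}|\le\|e^{(0)}\|_\infty\,\widehat T^k\one$, and $\rho(T)<1$.
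\end{itemize}
\end{lemma}

\begin{proof}
If $(\cA v)_i=0$, then \eqref{eq:rows} and \eqref{eq:norms} give
$(\cM|v|)(i)\le0$. Hence, if $v$ vanishes outside $S$ and $\cA v$ vanishes on
$S$, then \eqref{eq:mp} yields $-|v|\ge0$, so that $v=0$. This proves the first
claim. In the same way, (a) follows from \eqref{eq:mp} with $S=\Omega_\sigma$
and $w=\widehat Q_\sigma u-|Q_\sigma e|$.

For (b), we get $0\le\widehat Q_\sigma u\le u$ by applying \eqref{eq:mp} to
$\widehat Q_\sigma u$ and to $u-\widehat Q_\sigma u$. The vector
$\cM\widehat Q_\sigma u$ vanishes on $\Omega_\sigma$. Elsewhere it equals
$u-G\widehat Q_\sigma u\ge u-Gu\ge0$.

The inequality in (c) follows from (a). By (b), the results of the successive
scalar local solves, started at $\one$, decrease to a limit. This limit
satisfies $\cM u=0$ on every box, and hence is zero. Thus $T^k\to0$.
\end{proof}

From now on, $u_\sigma^{(k)}$ denotes the iterate of the scalar method, started
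at $\one$, immediately after the solve on $\Omega_\sigma$ in sweep $k\ge1$. We
put $u_\sigma^{(0)}\equiv\one$. These iterates are supersolutions, and they
decrease in time. We will bound them by functions of the following kind.

\begin{definition}\label{def:maj}
A \emph{majorant} in direction $\nu$ is a family of nonnegative functions
$\varphi_s^{(m)}=\varphi_{\nu,s}^{(m)}$ on $[l_s-1,r_s+1]$, for $1\le s\le p$ and
$m\ge0$, such that $\varphi_s^{(0)}=1$ and
\begin{align}
c_\nu(i)\varphi_s^{(m)}(j-1)+b_\nu(i)\varphi_s^{(m)}(j+1)
&\le\theta_\nu(i)\varphi_s^{(m)}(j)
&&\text{for all $i\in\cG$ with }j=i_\nu\in J_s,\label{eq:maj1}\\
\varphi_t^{(m)}(j_{st})&\le\varphi_s^{(m+1)}(j_{st})
&&\text{for }|s-t|=1.\label{eq:maj2}
\end{align}
\end{definition}

A majorant can always be written down explicitly. For each interval $J_s$ we
start from $\alpha_{l_s-1}=\omega_{r_s+1}=0$ and define, for $j\in J_s$,
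\begin{equation}\label{eq:cf}
\alpha_j\equiv\max_{i:\,i_\nu=j}\frac{b_\nu(i)}{\theta_\nu(i)-c_\nu(i)\alpha_{j-1}},
\qquad
\omega_j\equiv\max_{i:\,i_\nu=j}\frac{c_\nu(i)}{\theta_\nu(i)-b_\nu(i)\omega_{j+1}} .
\end{equation}
A quotient with numerator zero is read as zero. By \eqref{eq:dom} and induction,
each denominator is at least as large as its numerator, so that
$\alpha_j,\omega_j\in[0,1]$. For $d=1$, such recurrences are familiar from decay
bounds for the inverses of block tridiagonal matrices; see~\cite{ELN}. With the
numbers \eqref{eq:cf} that belong to $J_s$, we put
\[
g_{s,s+1}(j)\equiv\alpha_j\alpha_{j+1}\cdots\alpha_{r_s},\qquad
g_{s,s-1}(j)\equiv\omega_{l_s}\cdots\omega_{j-1}\omega_j,\qquad
l_s-1\le j\le r_s+1,
\]
where empty products equal one. Thus $g_{st}$ is one at $j_{st}$ and zero at the
opposite end of $[l_s-1,r_s+1]$. Finally, let $K_\nu$ be the matrix of order
$2(p_\nu-1)$, indexed by the pairs $(s,t)$ with $|s-t|=1$, whose only possibly
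nonzero entries are
\begin{equation}\label{eq:K}
(K_\nu)_{(s,t),(t,t')}\equiv g_{tt'}(j_{st}),\qquad\text{and let}\qquad
\mu_\nu\equiv\rho(K_\nu).
\end{equation}
For $p_\nu=2$ this means
\begin{equation}\label{eq:xi}
K_\nu=\begin{bmatrix}0&\zeta_\nu\\ \xi_\nu&0\end{bmatrix},\qquad
\xi_\nu\equiv\prod_{j=l_2-1}^{r_1}\alpha_j,\qquad
\zeta_\nu\equiv\prod_{j=l_2}^{r_1+1}\omega_j,\qquad
\mu_\nu^2=\xi_\nu\zeta_\nu\le1,
\end{equation}
where the $\alpha_j$ belong to $J_1$ and the $\omega_j$ to $J_2$.

\begin{lemma}\label{lem:maj}
The functions $\varphi_s^{(0)}=1$ and
$\varphi_s^{(m)}=\sum_t(K_\nu^{m-1}\one)_{(s,t)}\,g_{st}$, $m\ge1$, form a
majorant in direction $\nu$. If $d=1$ and $\theta=1$, then each $g_{st}$
satisfies \eqref{eq:maj1} with equality.
\end{lemma}

\begin{proof}
For $g=g_{s,s+1}$ and $j\in J_s$ we have $g(j)=\alpha_jg(j+1)$ and
$g(j-1)=\alpha_{j-1}\alpha_jg(j+1)$. Hence \eqref{eq:maj1} for $g$ follows from
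$b_\nu(i)\le\alpha_j(\theta_\nu(i)-c_\nu(i)\alpha_{j-1})$, which holds by
\eqref{eq:cf} and is an equality if $d=1$. The function $g_{s,s-1}$ is treated
symmetrically. Inequality \eqref{eq:maj1} holds for constants by \eqref{eq:dom},
and it is preserved under nonnegative linear combinations. By \eqref{eq:K}, both
sides of \eqref{eq:maj2} equal $(K_\nu^m\one)_{(s,t)}$.
\end{proof}

The next lemma is the central step. We call a finite set
$X\subset\mathbb N_0^d$ \emph{admissible for $(\sigma,k)$} if every walk $W$
that starts at $\sigma$ and has exactly $k$ ascents satisfies $\bm(W)\ge\bm$,
componentwise, for some $\bm\in X$.

\begin{lemma}\label{lem:prod}
Let a majorant be given in each direction, and let $X$ be admissible for
$(\sigma,k)$. Then
\begin{equation}\label{eq:prod}
(\widehat T^k\one)(i)\le u_\sigma^{(k)}(i)\le\Phi(i)\equiv
\sum_{\bm\in X}\prod_{\nu=1}^d\varphi_{\nu,\sigma_\nu}^{(m_\nu)}(i_\nu)
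\qquad\text{for all }i\in\Omega_\sigma .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because the iterates decrease. For $k=0$ the empty
walk forces $0\in X$, and so $\Phi\ge1$. For $k\ge1$ we use induction over the
local solves, in the order in which they are performed.

A shift by $\pm\delta_\nu$ changes only the $\nu$th factor of each product in
$\Phi$. Therefore \eqref{eq:maj1} and \eqref{eq:dom} give
\begin{equation}\label{eq:super}
\sum_\nu\bigl(c_\nu(i)\Phi(i-\delta_\nu)+b_\nu(i)\Phi(i+\delta_\nu)\bigr)
\le\sum_\nu\theta_\nu(i)\Phi(i)\le\Phi(i),\qquad i\in\Omega_\sigma .
\end{equation}
This remains true if the terms at points outside $\cG$ are dropped.

Now let $i\in\cG\setminus\Omega_\sigma$ be a neighbor of a node of
$\Omega_\sigma$, say in direction $\nu$. Then $i_\nu=j_{st}$ with $s=\sigma_\nu$
and $t=s\pm1$. Hence $i\in\Omega_{\sigma'}$, where $\sigma'$ arises from $\sigma$
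by replacing $s$ with $t$. Put $k'=k-1$ if $\sigma\to\sigma'$ is an ascent, and
$k'=k$ otherwise. The iterate $u_{\sigma'}^{(k')}$ precedes $u_\sigma^{(k)}$. The
value at $i$ may have been overwritten by other boxes in between, but it can only
have decreased. Thus $u_\sigma^{(k)}(i)\le u_{\sigma'}^{(k')}(i)$.

Let $X'$ arise from $X$ by replacing $m_\nu$ with $\max\{m_\nu-1,0\}$ in every
element. If we prepend the step $\sigma\to\sigma'$ to a walk from $\sigma'$ with
$k'$ ascents, we obtain a walk from $\sigma$ with $k$ ascents. Hence $X'$ is
admissible for $(\sigma',k')$. By \eqref{eq:maj2},
\[
\varphi_{\nu,t}^{(\max\{m_\nu-1,0\})}(j_{st})\le\varphi_{\nu,s}^{(m_\nu)}(j_{st}),
\]
where both sides are one if $m_\nu=0$. The factors for the other directions are
the same for $\sigma$ and $\sigma'$. The induction hypothesis therefore yields
$u_{\sigma'}^{(k')}(i)\le\Phi(i)$.

Let $w=\Phi-u_\sigma^{(k)}$ on $\Omega_\sigma$ and its neighbors, and $w=0$
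elsewhere. We have just shown that $w\ge0$ outside $\Omega_\sigma$. On
$\Omega_\sigma$ we have $\cM u_\sigma^{(k)}=0$, and so $\cM w\ge0$ by
\eqref{eq:super}. The claim follows from \eqref{eq:mp}.
\end{proof}

\section{Error bounds and their sharpness}\label{sec:bounds}

Splitting the walks in Lemma~\ref{lem:prod} into cycles leads to our main result.

\begin{theorem}\label{thm:main}
Let $\cA$ have the form \eqref{eq:rows} and satisfy
\eqref{eq:norms}--\eqref{eq:nonsing}. Consider any box decomposition as in
Section~\ref{sec:method} and any ordering, and let $\Psi$ be given by
\eqref{eq:Psi}.
\begin{itemize}
\item[(a)] Let $\gamma\in(0,1]^d$, and suppose that in each direction there is a
majorant with $\varphi_{\nu,s}^{(m)}\le c_*\gamma_\nu^m$ on $J_{\nu,s}$ for all
$s$ and $m$. Then
\begin{equation}\label{eq:main}
\|e^{(k)}\|_\infty\le c_*^d\,(kP+1)^{d-1}\,\Psi(\gamma)^{k-P+1}\,
\|e^{(0)}\|_\infty,\qquad k=1,2,\dots .
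\end{equation}
\item[(b)] With the numbers $\mu_\nu$ from \eqref{eq:K},
\[
\rho(T)\le\Psi(\mu_1,\dots,\mu_d).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $\sigma$ and $k$. Let $X$ be the set of minimal elements among the
vectors $\bm(W)$, where $W$ runs through the walks from $\sigma$ with exactly $k$
ascents. Such a walk can be cut off after its last ascent. At most $P-1$
consecutive steps are not ascents, so the shortened walk has at most $kP$ steps.
Hence the elements of $X$ have entries at most $kP$. Two distinct minimal
elements cannot agree in their first $d-1$ entries. Thus $X$ is admissible and has
at most $(kP+1)^{d-1}$ elements.

By removing cycles one at a time, we can reduce any walk $W$ to a walk without
repeated boxes, which has at most $P-1$ steps. If $\asc(W)=k$, then the removed
cycles contain at least $k-P+1$ ascents in total. Each of them satisfies
$\gamma(\Gamma)\le\Psi(\gamma)^{\asc(\Gamma)}$. Since $\gamma_\nu\le1$ and
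$\Psi(\gamma)\le1$, we obtain $\gamma(W)\le\Psi(\gamma)^{k-P+1}$. Every term of
the sum in \eqref{eq:prod} is therefore at most $c_*^d\Psi(\gamma)^{k-P+1}$, and
Lemma~\ref{lem:comp}(c) gives \eqref{eq:main}.

(b) If some $\mu_\nu\ge1$, then $\Psi(\mu)\ge1>\rho(T)$. Otherwise choose
$\gamma_\nu\in(\mu_\nu,1)$. The majorant of Lemma~\ref{lem:maj} satisfies
$\varphi_{\nu,s}^{(m)}\le2\|K_\nu^{m-1}\|_\infty$ for $m\ge1$, so (a) applies with
some $c_*$. Taking $k$th roots gives $\rho(T)\le\Psi(\gamma)$. Now let
$\gamma\to\mu$.
\end{proof}

If $p_\nu=2$ and $\mu_\nu>0$ for all $\nu$, then \eqref{eq:xi} shows that
$\varphi_{\nu,s}^{(m)}\le\mu_\nu^{m-2}$. In this case \eqref{eq:main} holds with
$\gamma=\mu$ and $c_*=\max_\nu\mu_\nu^{-2}$. Better constants can be obtained
directly from Lemma~\ref{lem:prod}; see Theorem~\ref{thm:upper}.

Following Young~\cite{You}, we call an ordering \emph{consistent} if there is an
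integer function $\lev$ on the boxes with $\lev(\sigma')=\lev(\sigma)+1$ for every
ascent $\sigma\to\sigma'$. Examples are the lexicographic and the red-black
ordering, and every ordering if $d=1$. For $2\times2$ boxes we call an ordering
\emph{rotating} if it lists the boxes in the order in which they occur around the
cross point. There are four starting boxes and two orientations, so 8 of the 24
orderings are rotating.

\begin{corollary}\label{cor:orders}
Let $\bar\mu\equiv\max_\nu\mu_\nu\le1$. Then
$\rho(T)\le\bar\mu^{P/(P-1)}$ for every ordering, and $\rho(T)\le\bar\mu^2$ for
every consistent ordering. For $2\times2$ boxes,
\[
\rho(T)\le\Psi(\mu)=\begin{cases}
\max\{\mu_1^2,\,\mu_2^2,\,(\mu_1\mu_2)^{2/3}\}&\text{if the ordering is rotating},\\
\max\{\mu_1^2,\,\mu_2^2\}&\text{otherwise}.
\end{cases}
\]
\end{corollary}

\begin{proof}
We always have $\asc(\Gamma)\le|\Gamma|-1$ and $|\Gamma|\le P$. For a consistent
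ordering, $\asc(\Gamma)=|\Gamma|/2$. For $2\times2$ boxes, the only cycles with
more than two steps are the two orientations of the square, and both have
$\mu(\Gamma)=\mu_1^2\mu_2^2$. They have three ascents and one ascent if the
ordering is rotating, and two ascents each otherwise.
\end{proof}

We next show that Theorem~\ref{thm:main} cannot be improved in terms of the data
that it uses.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] Let $d=1$ and $\theta=1$, and suppose that each $J_s$ contains an index
that lies in no other interval. Fix numbers $b(i)$, $c(i)$ that satisfy
\eqref{eq:dom}--\eqref{eq:nonsing}, and fix any ordering. Then, over all $\cA$
that satisfy \eqref{eq:norms},
\[
\max_\cA\rho(T)=\mu^2 .
\]
If $p=2$, then for all $k\ge0$,
\[
\max_\cA\|T^{k+1}\|_\infty=\begin{cases}
\xi\,(\xi\zeta)^k&\text{if $J_1$ comes first},\\
\zeta\,(\xi\zeta)^k&\text{if $J_2$ comes first}.\end{cases}
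\]
All maxima are attained at $\cA=\cM$.
\item[(b)] For every $d$, all $p_1,\dots,p_d\ge2$, every ordering and every
$\gamma\in(0,1)^d$, there are a matrix and a decomposition that satisfy the
assumptions of Theorem~\ref{thm:main}(a) with $c_*=1$, and for which
$\rho(T)=\Psi(\gamma)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Corollary~\ref{cor:orders} is not needed here: for $d=1$ all cycles have two
steps, so $\rho(T)\le\mu^2$ by Theorem~\ref{thm:main}(b). For the converse we may
assume $\mu>0$. Let $y\ge0$, $y\ne0$, satisfy $Ky=\mu y$, and put
$\psi_s\equiv\sum_ty_{(s,t)}g_{st}$. By Lemma~\ref{lem:maj}, $\psi_s$ solves the
homogeneous equations of $\cM$ on $J_s$, with $\psi_1(0)=\psi_p(n+1)=0$. Moreover,
\[
\psi_t(j_{st})=(Ky)_{(s,t)}=\mu\,y_{(s,t)}=\mu\,\psi_s(j_{st}).
\]
Define $v(j)\equiv\mu^{\lev(s)}\psi_s(j)$, where $J_s$ is the last interval in the
ordering that contains $j$. We claim that, in a sweep started at $v$, the solve on
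$J_s$ produces $\mu^{\lev(s)+2}\psi_s$. By assumption, $j_{st}$ lies in $J_t$
only. Its current value is $\mu^{\lev(t)}\psi_t(j_{st})$ if $t\succ s$, and by
induction it is $\mu^{\lev(t)+2}\psi_t(j_{st})$ if $t\prec s$. In both cases this
equals $\mu^{\lev(s)+2}\psi_s(j_{st})$, which proves the claim. Hence
$\widehat Tv=\mu^2v$, and $v\neq0$ because
$v(j_{st})=\mu^{\lev(t)+1}y_{(s,t)}$.

If $p=2$ and $J_1$ comes first, then $\widehat T^{k+1}\one$ equals
$(\xi\zeta)^kg_{12}$ on $J_1\setminus J_2$ and $\xi(\xi\zeta)^kg_{21}$ on $J_2$.
Its largest entry is $\xi(\xi\zeta)^k$, at the index $l_2-1$. Now use
Lemma~\ref{lem:comp}(c). The other ordering is symmetric.

(b) Take $n_\nu=p_\nu$ and $J_{\nu,s}=\{s\}$, so that boxes and nodes coincide.
Let $\Gamma$ attain the maximum in \eqref{eq:Psi}. For each step
$\sigma\to\sigma'$ of $\Gamma$, say in direction $\nu$, put
$G_{\sigma\sigma'}=\gamma_\nu$ and $\theta_\nu(\sigma)=1$. Let all other numbers
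$b_\nu,c_\nu,\theta_\nu$ be zero, and let $\cA=I-G$. For $m\ge1$, the values
$\varphi_{\nu,s}^{(m)}(s)=\gamma_\nu^m$ and
$\varphi_{\nu,s}^{(m)}(s\pm1)=\gamma_\nu^{m-1}$ define a majorant. Along $\Gamma$
we have $u_\sigma^{(k)}(\sigma)=\gamma_\nu u_{\sigma'}^{(k')}(\sigma')$, with $k'$
as in the proof of Lemma~\ref{lem:prod}. Thus $\asc(\Gamma)$ sweeps multiply these
values by $\gamma(\Gamma)$, and $\rho(T)\ge\Psi(\gamma)$. The reverse inequality
follows from \eqref{eq:main}.
\end{proof}

Let us now compare with~\cite{ELT}. There $d=1$, $n=2m+1$, $J_1=[1,m+1]$ and
$J_2=[m+1,2m+1]$. The blocks $(C_i,A_i,B_i)$ are nonsingular. They equal
$(C_H,A_H,B_H)$ in the first $m$ rows, $(C,A,B)$ in row $m+1$, and
$(C_h,A_h,B_h)$ in the last $m$ rows. We write $b_H=\|A_H^{-1}B_H\|$,
$c_H=\|A_H^{-1}C_H\|$, $b_H'=\|B_HA_H^{-1}\|$, $c_H'=\|C_HA_H^{-1}\|$, and
similarly for the other rows. Let $Z_H$ be the last diagonal block of the inverse
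of the leading $m\times m$ block submatrix of $\cA$, and $Z_h$ the first diagonal
block of the inverse of the trailing one. It is shown
in~\cite[Lemma~3.3 and Section~4]{ELT} that, under row block diagonal dominance,
any bounds $\|Z_HB_H\|\le\eta_H\le1$ and $\|Z_hC_h\|\le\eta_h\le1$ imply
\begin{equation}\label{eq:elt}
\|T^{k+1}\|\le\Bigl(\frac{\eta_h\,c}{1-\eta_h\,b}\cdot
\frac{\eta_H\,b}{1-\eta_H\,c}\Bigr)^k\|T\|
\end{equation}
in the induced norm used there. Theorem~4.3 of~\cite{ELT} takes
$\eta_H=b_H/(1-c_H)$ and $\eta_h=c_h/(1-b_h)$. Theorem~4.4 of~\cite{ELT} also
assumes column dominance, that is, $b_H'+c_H'\le1$ and $b_h'+c_h'\le1$. It takes
the minimum of these values with $\|A_H^{-1}\|\|B_H\|/(1-b_H')$ and
$\|A_h^{-1}\|\|C_h\|/(1-c_h')$, respectively. Define
\[
F_0(x)\equiv0,\qquad F_j(x)\equiv\frac1{1-xF_{j-1}(x)} .
\]

\begin{corollary}\label{cor:elt}
Under the assumptions of~\cite[Theorem~4.3]{ELT}, the bound \eqref{eq:elt} holds
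with
\[
\eta_H=b_HF_m(b_Hc_H),\qquad\eta_h=c_hF_m(b_hc_h).
\]
The resulting factor equals $\mu^2$. Thus no smaller bound on $\rho(T)$ follows
from the six numbers $b_H,c_H,b,c,b_h,c_h$ and $m$. Under the assumptions
of~\cite[Theorem~4.4]{ELT}, one may take the minimum of these values with
$\|A_H^{-1}\|\|B_H\|F_m(b_H'c_H')$ and $\|A_h^{-1}\|\|C_h\|F_m(b_h'c_h')$,
respectively. In both cases the factor is strictly smaller than the one
in~\cite{ELT}.
\end{corollary}

\begin{proof}
Let $x,y>0$ with $x+y\le1$, and put $z=\min\{x,y\}$. Then $xy\le z(1-z)$, and
induction gives
\begin{equation}\label{eq:F}
xy\,F_{j-1}(xy)<z,\qquad F_j(xy)<\frac1{1-z}\qquad(j\ge1).
\end{equation}
Block elimination shows that $Z_H=Z_m$, where $Z_0=0$ and
$Z_j=(A_H-C_HZ_{j-1}B_H)^{-1}$. This recurrence can be written in the two forms
\begin{align*}
Z_jA_H&=\bigl(I-A_H^{-1}C_H\,(Z_{j-1}A_H)\,A_H^{-1}B_H\bigr)^{-1},\\
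A_HZ_j&=\bigl(I-C_HA_H^{-1}\,(A_HZ_{j-1})\,B_HA_H^{-1}\bigr)^{-1}.
\end{align*}
The Neumann series gives $\|Z_jA_H\|\le F_j(b_Hc_H)$ and, under column dominance,
$\|A_HZ_j\|\le F_j(b_H'c_H')$. This yields the stated bounds on $\|Z_HB_H\|$, and
those on $\|Z_hC_h\|$ follow symmetrically. By \eqref{eq:F}, each of them is
strictly smaller than its counterpart in~\cite{ELT}. The factor in \eqref{eq:elt}
is strictly increasing in $\eta_H$ and $\eta_h$. Finally, \eqref{eq:cf} gives
$\alpha_m=b_HF_m(b_Hc_H)$, $\omega_{m+2}=c_hF_m(b_hc_h)$,
$\alpha_{m+1}=b/(1-c\alpha_m)$ and $\omega_{m+1}=c/(1-b\omega_{m+2})$. So the
first factor is $\xi\zeta=\mu^2$, and Theorem~\ref{thm:sharp}(a) applies.
\end{proof}

\begin{example}
Consider the Poisson matrix $\cA=\mathrm{tridiag}(-I,W,-I)$
of~\cite[Example~4.2]{ELT}, with $W=\mathrm{tridiag}(-1,4,-1)$ of order $2m+1$ and
$h=1/(2m+2)$. In the $2$-norm we have $b(i)=c(i)=1/(2\cosh\vartheta)$, where
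$\cosh\vartheta=2-\cos(\pi h)$. Hence
$\alpha_j=\sinh(j\vartheta)/\sinh((j+1)\vartheta)$, and
\[
\mu^2=\Bigl(\frac{\sinh(m\vartheta)}{\sinh((m+2)\vartheta)}\Bigr)^2
=1-4\pi\coth(\pi/2)\,h+O(h^2).
\]
This is exactly $\rho(T)$, since $T$ acts like $\widehat T$ on the vectors whose
blocks are multiples of the lowest eigenvector of $W$. The bound in~\cite{ELT} is
approximately $1/(1+3\pi^2h^2)$. For $h=0.01$ the two values are $0.872$ and
$0.997$.
\end{example}

\begin{example}
Let $d$ be arbitrary, and let $b_\nu,c_\nu,\theta_\nu$ be positive and independent
of $i$, with $\cosh\vartheta_\nu\equiv\theta_\nu/(2\sqrt{b_\nu c_\nu})>1$. Suppose
that all intervals in direction $\nu$ have $L_\nu-1$ indices, and that consecutive
ones share $o_\nu-1\ge0$ indices. Omitting $\nu$ and putting $z=\sqrt{b/c}$, we
obtain from \eqref{eq:cf}
\[
g_{s,s+1}(j)=z^{r_s+1-j}\,\frac{\sinh((j-l_s+1)\vartheta)}{\sinh(L\vartheta)},\qquad
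g_{s,s-1}(j)=z^{l_s-1-j}\,\frac{\sinh((r_s+1-j)\vartheta)}{\sinh(L\vartheta)} .
\]
Applying $K$ to the positive vector with the entries $z^{-j_{st}}$ shows that
\[
\mu\le\frac{\sinh(o\vartheta)+\sinh((L-o)\vartheta)}{\sinh(L\vartheta)}
=\frac{\cosh((L/2-o)\vartheta)}{\cosh(L\vartheta/2)}<1 .
\]
Similar expressions are known for chains of subdomains~\cite{CG}. By
Corollary~\ref{cor:orders}, they bound $\rho(T)$ also in the presence of cross
points, for every ordering and independently of the number of boxes.
\end{example}

\section{Application to convection-diffusion problems with several
layers}\label{sec:cd}

We consider the Dirichlet problem for
\begin{equation}\label{eq:pde}
-\epsilon\Delta u+\sum_{\nu=1}^da_\nu\,\partial_\nu u+\beta u=f
\quad\text{in }(0,1)^d,\qquad
1\le a_\nu\le\bar a,\quad0\le\beta\le\bar a,
\end{equation}
where $\epsilon>0$, and $a_\nu$ and $\beta$ are functions. For $d=2$,
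$a_1=a_2=1$ and constant $\beta$, this is the problem with two boundary layers
from~\cite[Section~6]{ELT}. In each direction we use the Shishkin mesh with
$M=2n\ge4$ intervals, whose widths are
\[
h_1=\dots=h_n=H\equiv\frac{1-\tau}n,\qquad
h_{n+1}=\dots=h_{2n}=h\equiv\frac\tau n,\qquad
\tau\equiv\min\Bigl\{\frac12,\,2\epsilon\ln M\Bigr\}.
\]
On $\cG=\{1,\dots,2n-1\}^d$, the upwind scheme gives
\[
(\cA u)(i)=\beta(i)u(i)+\sum_\nu\Bigl[\hat c_\nu(i)\bigl(u(i)-u(i-\delta_\nu)\bigr)
+\hat b_\nu(i)\bigl(u(i)-u(i+\delta_\nu)\bigr)\Bigr],
\]
where $u=0$ outside $\cG$ and, with $j=i_\nu$,
\[
\hat c_\nu(i)=\frac{2\epsilon}{h_j(h_j+h_{j+1})}+\frac{a_\nu(i)}{h_j},\qquad
\hat b_\nu(i)=\frac{2\epsilon}{h_{j+1}(h_j+h_{j+1})} .
\]
The $P=2^d$ subdomains are the closed regions of the mesh, so that $J_1=[1,n]$ and
$J_2=[n,2n-1]$ in each direction. We obtain $b_\nu(i)$ and $c_\nu(i)$ by dividing
$\hat b_\nu(i)$ and $\hat c_\nu(i)$ by the diagonal entry of row $i$, and we take
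$\theta_\nu=b_\nu+c_\nu$. Then \eqref{eq:norms}--\eqref{eq:nonsing} hold. Since
$\cM$ is a positive row scaling of $\cA$, we have $T=\widehat T$. Let
\[
q\equiv\frac{\epsilon}{\epsilon+H},\qquad D\equiv\frac\epsilon{H^2}+\frac1H .
\]
From $h\le H\le1/2$ and $h\le2\epsilon$ we get the following estimates:
\begin{equation}\label{eq:coef}
\begin{aligned}
&i_\nu<n:&&D\le\hat c_\nu\le2\bar aD,&&\hat b_\nu=qD,\\
&i_\nu=n:&&D\le\hat c_\nu\le2\bar aD,&&
\hat b_\nu=b_*\equiv\frac{2\epsilon}{h(H+h)},\quad
\frac D3\le b_*\le\min\Bigl\{\frac\epsilon{h^2},\frac{2\epsilon}{hH}\Bigr\},\\
&i_\nu>n:&&\frac\epsilon{h^2}\le\hat c_\nu\le\frac{3\bar a\epsilon}{h^2},&&
\hat b_\nu=\frac\epsilon{h^2}.
\end{aligned}
\end{equation}
Also, $\beta\le\bar aD$. We call a step $\sigma\to\sigma+\delta_\nu$
\emph{upward}. Exactly half of the steps of a cycle are upward. The
\emph{exponent} of the ordering is
\begin{equation}\label{eq:kappa}
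\kappa\equiv\min_{\Gamma\text{ a cycle}}\frac{|\Gamma|}{2\asc(\Gamma)}
\in\Bigl[\frac{2^{d-1}}{2^d-1},\,1\Bigr].
\end{equation}
Consistent orderings have $\kappa=1$. The lower end of the range is attained by an
ordering that follows a cycle through all $2^d$ boxes, that is, by a cyclic Gray
code.

\begin{theorem}\label{thm:upper}
For every ordering we have $\rho(T)\le q^\kappa$. If $U$ is the smallest number of
upward steps in a walk with $k$ ascents, then $U\ge\kappa(k-P+1)$ and
\[
\|e^{(k)}\|_\infty\le\binom{U+d-1}{d-1}\,q^U\,\|e^{(0)}\|_\infty .
\]
If the ordering follows the flow, i.e., if $\sigma\prec\sigma+\delta_\nu$ for all
adjacent boxes, then $U=k$.
\end{theorem}

\begin{proof}
For $j=i_\nu<n$ we have $b_\nu\le qc_\nu$. If $\alpha_{j-1}\le q$, then
$b_\nu/(b_\nu+c_\nu(1-\alpha_{j-1}))\le q$. By induction, $\alpha_{n-1}\le q$.
Hence $\xi_\nu\le q$, $\zeta_\nu\le1$ and $\mu_\nu^2\le q$, and
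Theorem~\ref{thm:main}(b) gives $\rho(T)\le q^\kappa$.

Given a node $i$, let $\sigma_\nu=1$ if $i_\nu<n$, and $\sigma_\nu=2$ otherwise.
Since $g_{12}\le\xi_\nu$ on $[1,n-1]$, the majorant of Lemma~\ref{lem:maj}
satisfies
\[
\varphi_{\nu,1}^{(m)}(i_\nu)\le q^{\lceil m/2\rceil}\ \text{ if }\sigma_\nu=1,
\qquad
\varphi_{\nu,2}^{(m)}(i_\nu)\le q^{\lfloor m/2\rfloor}\ \text{ if }\sigma_\nu=2 .
\]
These exponents are the numbers of upward steps among the first $m$ steps in
direction $\nu$ of a walk from $\sigma$. For each $v\in\mathbb N_0^d$ with
$v_1+\dots+v_d=U$, put $m_\nu=\max\{2v_\nu-1,0\}$ if $\sigma_\nu=1$, and
$m_\nu=2v_\nu$ if $\sigma_\nu=2$. The resulting $\binom{U+d-1}{d-1}$ vectors form
an admissible set for $(\sigma,k)$, and each of them contributes at most $q^U$ to
\eqref{eq:prod}. The lower bound on $U$ follows by removing cycles, as in the
proof of Theorem~\ref{thm:main}. If the ordering follows the flow, then the
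ascents are exactly the upward steps.
\end{proof}

For $d=2$ and the lexicographic ordering, the error is thus reduced by the factor
$(k+1)q^k$ in $k$ sweeps. To show that the exponent $\kappa$ is the true one, we
compare the values of a supersolution near the cross point. The coefficients
there have very different sizes, so the uniformity of the next lemma in
$\epsilon$ and $M$ requires a barrier function.

\begin{lemma}\label{lem:harnack}
There is a constant $C\ge1$, depending only on $d$ and $\bar a$, such that for
every supersolution $u$, every $i\in\{n-1,n\}^d$ and every $\nu$,
\begin{align}
C^{-1}u(i)\le u(i+\delta_\nu)&\le Cu(i)&&\text{if }i_\nu=n,\label{eq:h1}\\
u(i-\delta_\nu)&\le Cu(i)&&\text{if }i_\nu=n,\label{eq:h2}\\
q\,u(i+\delta_\nu)&\le Cu(i)&&\text{if }i_\nu=n-1.\label{eq:h3}
\end{align}
\end{lemma}

\begin{proof}
Let $i_\nu=n$. By \eqref{eq:coef}, the diagonal entry of $\cA$ is at most $Cb_*$
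at $i$, and at most $C\epsilon/h^2$ at $i+\delta_\nu$. The inequality $\cA u\ge0$
at these two nodes gives \eqref{eq:h1}.

For the other two claims let $E\equiv\{\nu:i_\nu=n\}$, and put
\[
C_0\equiv(3d+1)\bar a,\qquad
\lambda\equiv4C_0\Bigl(\frac1H+\frac1\epsilon\Bigr),\qquad
z\equiv\frac1{1+\lambda h},\qquad
\chi(j)\equiv\frac{z^{j-n}-z^n}{1-z^n}\quad(n\le j\le2n).
\]
The function $\chi$ decreases from $\chi(n)=1$ to $\chi(2n)=0$. For both possible
values of $\tau$ we have $\lambda\tau\ge1$, so that
$z^n\le1/(1+\lambda\tau)\le1/2$. Together with $1-z=\lambda hz$ this gives
\begin{equation}\label{eq:b1}
b_*\bigl(1-\chi(n+1)\bigr)\le\frac{2\epsilon}{hH}\cdot2\lambda hz
=\frac{4\epsilon\lambda z}H\le16C_0D,
\end{equation}
where we used $\epsilon\lambda=4C_0HD$. For $n<j<2n$ we have
$\hat c_\nu\ge\hat b_\nu=\epsilon/h^2$, and hence
\begin{equation}\label{eq:b2}
\begin{aligned}
\hat c_\nu\bigl(\chi(j)-\chi(j-1)\bigr)+\hat b_\nu\bigl(\chi(j)-\chi(j+1)\bigr)
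&\le\frac\epsilon{h^2}\bigl(2\chi(j)-\chi(j-1)-\chi(j+1)\bigr)\\
&=-\epsilon\lambda^2z\,\frac{z^{j-n}}{1-z^n}\le-\epsilon\lambda^2z\,\chi(j).
\end{aligned}
\end{equation}
Let $S$ be the set of nodes $i'$ with $i'_\nu\ge n$ for $\nu\in E$ and
$i'_\nu=n-1$ for $\nu\notin E$. Define $\psi(i')\equiv\prod_{\nu\in E}\chi(i'_\nu)$
on $S$, and $\psi\equiv0$ elsewhere. For $i'\in S\setminus\{i\}$, consider the
contribution of direction $\nu$ to $(\cA\psi)(i')/\psi(i')$. It is at most
$3\bar aD$ if $i'_\nu=n-1$, at most $2\bar aD+4\epsilon\lambda z/H$ if $i'_\nu=n$
by \eqref{eq:b1}, and at most $-\epsilon\lambda^2z$ if $i'_\nu>n$ by
\eqref{eq:b2}. The last case occurs at least once. Using $\lambda\ge8d/H$ and
$\lambda z=1/(\lambda^{-1}+h)\ge1/(2H)$, we obtain
\[
\frac{(\cA\psi)(i')}{\psi(i')}\le C_0D+\frac{4d\epsilon\lambda z}H-\epsilon\lambda^2z
\le C_0D-\frac{\epsilon\lambda^2z}2\le C_0D-\frac{\epsilon\lambda}{4H}=0 .
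\]
The maximum principle on $S\setminus\{i\}$ now shows that $u\ge u(i)\psi$. By
\eqref{eq:b1},
\[
b_*\bigl(u(i)-u(i+\delta_\nu)\bigr)\le16C_0D\,u(i)\qquad\text{for }\nu\in E .
\]
Inserting this into $(\cA u)(i)\ge0$ yields
\[
\sum_{\nu=1}^d\hat c_\nu(i)u(i-\delta_\nu)+\sum_{\nu\notin E}\hat b_\nu(i)u(i+\delta_\nu)
\le(1+16d)\,C_0D\,u(i).
\]
On the left, $\hat c_\nu(i)\ge D$ and $\hat b_\nu(i)=qD$. This proves
\eqref{eq:h2} and \eqref{eq:h3}.
\end{proof}

\begin{theorem}\label{thm:two}
Consider the discretization and decomposition of \eqref{eq:pde} described above.
There is a constant $c_0>0$, depending only on $d$ and $\bar a$, such that for all
$\epsilon>0$, all even $M\ge4$ and every ordering of the $2^d$ subdomains,
\[
c_0\Bigl(\frac\epsilon{\epsilon+H}\Bigr)^{\kappa}\le\rho(T)\le
\Bigl(\frac\epsilon{\epsilon+H}\Bigr)^{\kappa},
\]
where $\kappa$ is given by \eqref{eq:kappa}. For $d=2$ we have $\kappa=2/3$ for
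the 8 rotating orderings, and $\kappa=1$ for the other 16.
\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{thm:upper}, and the values for $d=2$ follow
from the proof of Corollary~\ref{cor:orders}. For the lower bound we assign to the
box $\sigma$ the node $i(\sigma)\in\{n-1,n\}^d$ with the coordinates
$n-2+\sigma_\nu$, and we put $y_\sigma^{(k)}\equiv u_\sigma^{(k)}(i(\sigma))$. All
scalar iterates are supersolutions, so Lemma~\ref{lem:harnack} applies to each of
them.

We first show that a solve on a box $\sigma''\ne\sigma'$ multiplies the value at
$i(\sigma')$ by at least $C^{-2}$. Choose $\nu$ with $\sigma''_\nu\ne\sigma'_\nu$.
If $\sigma'_\nu=1$, then $i(\sigma')\notin\Omega_{\sigma''}$, and the value does
not change. If $\sigma'_\nu=2$, then $i(\sigma')+\delta_\nu\notin\Omega_{\sigma''}$,
and the value at this node does not change. The claim follows by applying
\eqref{eq:h1} before and after the solve.

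Now let $\sigma\to\sigma'$ be a step and $k\ge1$. Put $k'=k-1$ if the step is an
ascent, and $k'=k$ otherwise. The iterate $u_\sigma^{(k)}$ arises from
$u_{\sigma'}^{(k')}$ by at most $P-1$ solves, none of them on $\sigma'$. Hence
$u_\sigma^{(k)}(i(\sigma'))\ge C^{-2(P-1)}y_{\sigma'}^{(k')}$. Applying
\eqref{eq:h3} or \eqref{eq:h2} to $u_\sigma^{(k)}$, we obtain
\begin{equation}\label{eq:step}
y_\sigma^{(k)}\ge C^{-2P}\,y_{\sigma'}^{(k')}\cdot
\begin{cases}q&\text{if the step is upward},\\1&\text{otherwise}.\end{cases}
\end{equation}
Let $\Gamma$ attain the minimum in \eqref{eq:kappa}, and choose its starting box
$\sigma$ so that its last step is an ascent. Let $k$ be a positive multiple of
$\asc(\Gamma)$. We apply \eqref{eq:step} along $k/\asc(\Gamma)$ rounds of
$\Gamma$. These have $2\kappa k\le2k$ steps, of which $\kappa k$ are upward, and
the sweep index reaches zero only in the last step. Since $y_\sigma^{(0)}=1$ and
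the iterates decrease,
\[
\|T^{k-1}\|_\infty\ge y_\sigma^{(k)}\ge\bigl(C^{-4P}q^\kappa\bigr)^k .
\]
Taking $k$th roots and letting $k\to\infty$ proves the claim with $c_0=C^{-4P}$.
\end{proof}

The experiments reported in~\cite[Section~6]{ELT} found the ordering
$\Omega_{11},\Omega_{12},\Omega_{21},\Omega_{22}$ to be faster than
$\Omega_{12},\Omega_{22},\Omega_{21},\Omega_{11}$. The first is lexicographic, and
the second is rotating. For fixed $M$ and $\epsilon\to0$, Theorem~\ref{thm:two}
shows that their convergence factors are of the exact orders $\epsilon$ and
$\epsilon^{2/3}$. It also shows that the order of the convergence factor does not
depend on following the flow: the reverse lexicographic ordering has $\kappa=1$ as
well.

\section{Concluding discussion}\label{sec:concl}

For block diagonally dominant matrices of the form \eqref{eq:rows}, we have bounded
the convergence factor of the multiplicative Schwarz method by separating two
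effects. The matrix and the overlaps enter through one number per direction, and
the ordering enters through the ascents of the cycles of the subdomain graph. We
close with three remarks on the scope of this approach.

\subsection*{Weaker forms of dominance}
Suppose that \eqref{eq:norms} holds with $\rho(G)<1$, but that the row sums of $G$
may exceed one. Let $w=(I-G)^{-1}\one$, and divide the norm of block $i$ by
$w(i)$. The new bounds $G_{ii'}w(i')/w(i)$ have the row sums $1-1/w(i)<1$. Hence
Theorem~\ref{thm:main} applies to such matrices in a weighted norm.

\subsection*{Extent of the sharpness}
For $d\ge2$ we do not claim that $\Psi(\mu)$ is the worst case for every
prescribed array of block norms. The maxima in \eqref{eq:cf} lose information when
the coefficients vary strongly across a direction, and $\mu_\nu\ge1$ is then
possible, although the method converges by Lemma~\ref{lem:comp}. What we have shown
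is that the function $\Psi$ in Theorem~\ref{thm:main}(a) cannot be lowered, and
that it gives the correct order for every ordering on Shishkin meshes. We have not
tried to optimize the constant $c_0$.

\subsection*{Other stencils}
Inequality \eqref{eq:super} uses that each coupling changes only one coordinate.
For $d=1$, any block banded matrix can be regrouped into block tridiagonal form,
and our results apply if the regrouped matrix satisfies
\eqref{eq:norms}--\eqref{eq:nonsing}. For $d\ge2$, stencils with diagonal
couplings, such as that of bilinear finite elements, are not covered.

\end{document}
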